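# BEYOND LOCAL TESTS: A COMPLEXITY DICHOTOMY FOR PREFERENCE REVERSALS IN MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can one tell efficiently whether Muon's polar update beats an unflattened update in every orientation? Recent work gives a $2\times2$ least-squares example in which a rotation reverses this preference while preserving the spectrum, the gradient alignment, and the ideal polar update. We determine when such reversals can be detected on the same class of losses, given the exact gradient and Hessian. Fix any bounded, efficiently computable sequence of normalized spectra with a limiting distribution. If the limit has at least three support points, detection is NP-hard for every bound $\kappa>1$ on the Hessian condition number. This holds even when the compared updates all descend and the preference has a margin equal to a small constant fraction of the loss decrease. If the limit has at most two support points, or $\kappa=1$, detection at any constant margin takes polynomial time. The proof also shows that maximizing a linear function of two mutually orthogonal projections, with coefficient matrices of bounded norm, is NP-hard to approximate within a small constant times the dimension.

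## 1 INTRODUCTION

Muon replaces a momentum matrix by an approximation of its polar factor (Jordan et al., 2024). To study what this replacement gains, Anonymous (2026) compares the ideal polar update with an unflattened update of equal Frobenius norm. That paper rotates both singular bases together, which moves the unflattened comparator and leaves the polar update unchanged. It calls the resulting set a *fixed-polar fiber*. Its Theorem 1 exhibits two points of one fiber with equal gradient alignments and opposite preferences. Its Theorem 2 shows that, generically, one Hessian–vector product gives a direction that changes the advantage at constant alignment. Neither result decides whether the advantage on a given fiber ever changes sign.

This paper takes up the global question: *given the exact gradient and Hessian, can one efficiently decide whether an alignment-preserving rotation reverses the preference?*

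There is reason to expect a positive answer. On a least-squares loss, the effect of a comparator $C$ is a linear function of $C$ plus a linear function of $C^2$. Either term alone is optimized over the fiber by sorting eigenvalues. When $C$ has two distinct singular values, as in the known example, $C^2$ is affine in $C$ and the sum is optimized in the same way. A third spectral level makes the two terms independent, and we show that this is enough for hardness.

The paper has three contributions:

- **A dichotomy for bounded spectra with a limiting distribution.** Detecting a reversal with a small margin proportional to the dimension is NP-hard when the limit has at least three support points and the curvature may be anisotropic. In all other cases the problem takes polynomial time (Section 3).
- **Constant-gap hardness for two projections.** Two symmetric matrices of bounded norm can encode a maximum cut, with a gap proportional to their dimension (Section 4).
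- **An embedding into a prescribed spectrum.** A quadratic penalty places this encoding inside the given spectrum while preserving exact alignment and descent. The singular values need not be chosen adversarially, and they may follow the law of a Gaussian matrix (Section 5).

## 2 RELATED WORK

**Muon on quadratic losses.** Gonon et al. (2026) study exact and approximate Muon on simple quadratics, and Du & Su (2026) add curvature-aware preconditioning. The fiber, the equal-length comparison, and the alignment constraint come from Anonymous (2026). We keep the loss class and the invariants of that paper's Theorem 1 and ask for the cost of a global test.

**Optimization with a prescribed spectrum.** Linear functions on an isospectral set have explicit optima (Fan, 1949; Brockett, 1991). Chu & Driessel (1990) treat spectrally constrained least squares by projected gradient flows. Our objective is a sum of two Brockett costs, a special case of the sums of heterogeneous quadratic forms of Bolla et al. (1998). Gilman et al. (2022) note that no analytical solution is known for two or more such costs, and they give a semidefinite relaxation with conditions for tightness. Corollary 6 gives an obstruction at exactly two.

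**Hardness under orthogonality constraints.** General quadratic optimization is NP-hard on Grassmann, Stiefel, and flag manifolds (Lai et al., 2024; 2025), and it has tractable regimes (Tang et al., 2026). Constant-factor hardness is known for general quadratic or bilinear objectives under orthogonality constraints (Briët et al., 2017; Lai et al., 2025). Those reductions use couplings between entries that a least-squares loss does not provide. The closest results concern structured objectives. They prove NP-hardness for unbalanced Procrustes (Shu, 2026), for orthogonal trace minimization with a rank-one linear term (arXiv:2612.06647), and for the distance between orthogonal similarity orbits of nonsymmetric matrices (arXiv:2612.46844). To our knowledge, these results do not cover least squares over a spectrum fixed in advance, or locate the transition between two and three levels.

**Rigidity and perturbation gadgets.** Several of our tools adapt known ideas. Using a few matrices to control an approximate commutant is the idea behind quantum expanders (Harrow, 2008; Ben-Aroya et al., 2010). Producing an interaction at second order in a weak coupling resembles the gadgets of Kempe et al. (2006). The penalty in Section 5 is modeled on dual potentials in optimal transport.

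## 3 THREE SPECTRAL LEVELS MAKE A REVERSAL HARD TO DETECT

We first write the comparison in singular coordinates and then state the decision problem.

### 3.1 THE COMPARISON ON A FIBER

Write $\|\cdot\|$ for the operator norm, $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$, and $[X,Y]=XY-YX$. A least-squares loss in one weight matrix has the form

$$L(W+X)=L(W)+\langle G,X\rangle+\tfrac12\operatorname{tr}(XAX^\top),\qquad A\succ0 .$$

A candidate $U\Sigma V^\top$ of rank $r$ has polar update $UV^\top$ and equal-length comparator $UDV^\top$, where $D=\sqrt r\,\Sigma/\|\Sigma\|_F$. At step size $\eta$, replace $G$ by the symmetric part of $\eta U^\top GV$ and $A$ by $\eta^2V^\top AV$. We may then take $U=V=I$ and $\eta=1$. The fiber, the loss change from a symmetric update $Y$, and the advantage become

$$\mathcal F(D)=\{RDR^\top:R\in O(r)\},\qquad \ell(Y)=-\langle G,Y\rangle+\tfrac12\langle A,Y^2\rangle,\qquad \mathcal A(C)=\ell(C)-\ell(I). \tag{1}$$

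The polar update is better than $C$ when $\mathcal A(C)>0$.

### 3.2 A PROMISE PROBLEM AND ITS COMPLEXITY

A *spectrum family* is a sequence of $r\times r$ diagonal matrices $D_r$ with the following properties:

- The diagonal entries are positive rationals, and $\operatorname{tr}D_r^2=r$.
- $D_r$ is computable in time polynomial in $r$, and $\sup_r\|D_r\|<\infty$.
- The empirical distribution of the diagonal entries converges weakly to a law $\mu$.

One example repeats the triple $(1/5,1,7/5)$ and fills any remaining places with ones. Another approximates the quantiles of the quarter-circle law, which describes square Gaussian matrices.

Fix a family and constants $\kappa\ge1$ and $c>0$. An instance of $\mathrm{Reversal}(\kappa,c)$ consists of rational symmetric $r\times r$ matrices $G,A$ and a rational baseline $C_0\in\mathcal F(D_r)$ such that

$$\|G\|,\|A\|\le1,\qquad A\succ0,\qquad \operatorname{cond}(A)\le\kappa,\qquad \ell(C_0)\le-cr,\qquad \mathcal A(C_0)\ge cr. \tag{2}$$

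Thus the baseline descends and the polar update beats it. The task is to distinguish two cases:

- **Yes.** Some $C\in\mathcal F(D_r)$ has $\langle G,C\rangle=\langle G,C_0\rangle$ and $\mathcal A(C)\le-cr$.
- **No.** Every $C\in\mathcal F(D_r)$, whatever its alignment, has $\mathcal A(C)\ge cr$.

**Theorem 1 (Complexity of preference reversal).** *Fix a spectrum family with limit $\mu$, and fix $\kappa\ge1$.*

*(a) If $\kappa>1$ and the support of $\mu$ has at least three points, then $\mathrm{Reversal}(\kappa,c)$ is NP-hard for some $c>0$ depending only on the family and $\kappa$.*

*(b) If $\kappa=1$ or the support of $\mu$ has at most two points, then $\mathrm{Reversal}(\kappa,c)$ is solvable in polynomial time for every fixed $c>0$.*

The margin in (a) has the largest possible order, since (2) implies $|\mathcal A(C)|\le2r$ on the fiber. It is also a constant fraction of the polar step's loss decrease, which is at most $r$.

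In a Yes instance, $C_0$ and $C$ have every property required in Theorem 1 of Anonymous (2026). They share the objective, spectrum, alignment, step size, and polar update, and all three updates descend. Unless P = NP, no polynomial-time procedure detects every such pair. This includes any polynomial-time iteration of that paper's local curvature test.

## 4 TWO ORTHOGONAL PROJECTIONS CAN ENCODE A MAXIMUM CUT

We build the hard objective in three steps, each of which keeps a gap proportional to the dimension. A *contraction* means a Hermitian matrix of norm at most one, and a *reflection* is a Hermitian matrix with $X^2=I$. All projections are orthogonal. The constants in this section are absolute.

The reduction uses two published results.

**Gap maximum cut** (Berman & Karpinski, 1999). There is a rational $\gamma\in(0,1)$ for which the following task is NP-hard. Given a graph of maximum degree three on $N$ vertices and an integer $0\le k\le2N$, distinguish maximum cut at least $k$ (a *positive* instance) from maximum cut at most $k-\gamma N$ (a *negative* instance).

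By taking an even number of disjoint copies, we may assume that $N$ is even and exceeds any given constant. Reversing the cut on half the copies shows that a positive instance then has a cut of size at least $k$ with equal sides.

**Selberg's expander theorem** (Lubotzky, 1994, Sections 4.3–4.4). Let $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=g_1^\top$. For every prime $p$, every finite-dimensional unitary representation $\rho$ of $SL_2(\mathbb F_p)$, and every vector $v$ with group average $\bar v$,

$$\|v-\bar v\|=O\big(\|\rho(g_1)v-v\|+\|\rho(g_2)v-v\|\big). \tag{3}$$

### 4.1 A FEW MATRICES FORCE ONE VARIABLE PER VERTEX

Let $N'$ be the least power of two with $N'\ge N$. Choose a prime $p\in[N',2N')$, and put

$$q=p+1,\qquad n=Nq,\qquad m=8n .$$

Let $\rho$ be the permutation representation of $SL_2(\mathbb F_p)$ on the $q$ points of the projective line. Take $N$ rows of the Sylvester–Hadamard matrix of order $N'$ and pad them with ones. This gives $z_1,\dots,z_N\in\{\pm1\}^q$ with $\|z_u-z_v\|^2=2N'\ge q$ for $u\ne v$. Define the $n\times n$ orthogonal matrices

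$$U_1=I,\qquad U_2=I_N\otimes\rho(g_1),\qquad U_3=I_N\otimes\rho(g_2),\qquad U_4=\bigoplus_{u=1}^N\operatorname{diag}(z_u).$$

**Lemma 2 (Rigidity).** *For every $n\times n$ contraction $X$, there is $x\in[-1,1]^N$ with*

$$\|X-\operatorname{diag}(x)\otimes I_q\|_F=O\Big(\sqrt N+\sum_{j=1}^4\|[U_j,X]\|_F\Big).$$

Let $\Gamma$ be the adjacency matrix of the graph tensored with $I_q$. Define a real skew-symmetric $m\times m$ matrix $K$, divided into $8\times8$ blocks of size $n$, by

$$K_{5j}=I,\quad K_{6j}=U_j\quad(1\le j\le4),\qquad K_{56}=\delta\Gamma .$$

Blocks not determined by these formulas and skew symmetry are zero. Set

$$\chi(X)=\tfrac18\|[K,X]\|_F^2,\qquad \tau_0=m+2\delta^2qk .$$

**Proposition 3 (A commutator measures the cut).** *There are rational constants $\delta,c_0\in(0,1)$ such that the following hold for large $N$.*

*(i) For a negative instance, every block-diagonal contraction has $\chi(X)\le\tau_0-c_0m$.*

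*(ii) For a positive instance, some real diagonal reflection has $\chi(X)\ge\tau_0$. Each of its first six blocks has trace zero, and its last two blocks are $I$ and $-I$.*

Blocks 7 and 8 do not affect $\chi$. They will let us match gradient alignments exactly.

### 4.2 SEPARABLE CURVATURE REPRODUCES THE COMMUTATOR

Let $T=\bigoplus_{a=1}^8(1+a/1000)I_n$ and $S=T^2$. Define

$$h(X)=\operatorname{tr}(SXSX)-\operatorname{tr}S^2+\epsilon\langle K,[S,X]\rangle . \tag{4}$$

**Proposition 4 (A convex objective with a gap).** *There are rational constants $\epsilon,c_1,b_0\in(0,1)$ and an explicit rational threshold $0\le\tau_1=O(m)$ such that the following hold for large $N$.*

*(i) For a negative instance, every contraction has $h(X)\le\tau_1-c_1m$.*

*(ii) For a positive instance, there is a continuous path $X(s)$, $0\le s\le1$, of real traceless reflections with*

$$h(X(s))\ge\tau_1+c_1m,\qquad \langle S^{-1},X(0)\rangle\ge b_0m,\qquad \langle S^{-1},X(1)\rangle\le-b_0m .$$

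The first two terms of (4) keep a maximizing reflection nearly block diagonal. Its best response to the last term then gains $\epsilon^2\chi(X)$, up to a third-order error (Appendix A.2).

### 4.3 A THIRD LEVEL REPLACES THE SECOND CURVATURE FACTOR

The term $\operatorname{tr}(SXSX)$ has curvature on both sides of $X$, which (1) does not allow. We recover it from a linear objective by adding a second projection. A *pair* means two $2m\times2m$ projections with $\Pi_1\Pi_2=0$. For a rational $t>0$, set $E=\frac\epsilon2[S,K]-S^2$ and

$$B_1=\begin{pmatrix}t^2E&tT\\ tT&0\end{pmatrix},\qquad B_2=\begin{pmatrix}-S^{-1}&0\\0&4tI\end{pmatrix},\qquad f(\Pi_1,\Pi_2)=\langle B_1,\Pi_1\rangle+\langle B_2,\Pi_2\rangle . \tag{5}$$

Put $\tau=4tm+t^2\tau_1/4$ and $c_2=t^2c_1/8$. The baseline pair is $\Pi_1^0=Q_0\oplus0$ and $\Pi_2^0=0\oplus I_m$, where $Q_0$ is a diagonal projection with $n/2$ ones in each of the eight blocks.

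**Proposition 5 (Two projections).** *For large $N$ and every $t$ below an absolute constant, we have $\|B_1\|=O(t)$, $\|B_1\|,\|B_2\|\le1$, and $f(\Pi_1^0,\Pi_2^0)\le\tau-c_2m$. Moreover:*

*(i) For a negative instance, every real or complex pair, of any ranks, has $f\le\tau-c_2m$.*

*(ii) For a positive instance, there is a continuous path of real pairs $(\Pi_1(s),\Pi_2(s))$ of ranks $(m/2,m)$ on which $f\ge\tau+c_2m$ and $\|\Pi_2(s)-\Pi_2^0\|=O(t)$. The quantity $\langle B_2,\Pi_1(s)-\Pi_1^0\rangle$ is at most $-b_0m/4$ at $s=0$ and at least $b_0m/4$ at $s=1$.*

**Corollary 6 (Two inapproximable problems).** *There is an absolute $c>0$ such that each of the following values is NP-hard to approximate within $cr$, given rational symmetric $r\times r$ input matrices.*

*(a) The maximum of $\langle B_1,\Pi_1\rangle+\langle B_2,\Pi_2\rangle$ over mutually orthogonal projections, where $\|B_1\|,\|B_2\|\le1$. The projections may be real or complex, with ranks either free or fixed at $(r/4,r/2)$.*

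*(b) The minimum of $-\langle G,C\rangle+\frac12\operatorname{tr}(BCAC)$ over the fiber of $\operatorname{diag}(7/5,1/5)\otimes I_{r/2}$, where $A,B\succ0$ and $\|G\|,\|A\|,\|B\|\le4$.*

Part (a) covers sums of two Brockett costs and linear optimization over three-outcome projective measurements. Part (b) uses the separable curvature model of Anonymous (2026) and the two singular values of that paper's example. It shows that the minimization behind Theorem 1(b) relies on one-sided curvature.

## 5 THE ENCODING FITS INSIDE A PRESCRIBED SPECTRUM

If a comparator has exactly three eigenvalues, its spectral projections are quadratic polynomials in it, so $f$ already has the form (1) up to a constant. For a general spectrum, we select three narrow clusters and hold all other eigenvalues in place with a quadratic penalty. Constants may now depend on the spectrum family.

**Proposition 7 (Embedding).** *Fix a spectrum family whose limit has at least three support points. There is $c_3>0$ and a polynomial-time construction that, for large $N$, produces:*

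- *a dimension $r$, equal to a fixed multiple of $m$, and a reordering $D$ of $D_r$;*
- *a coordinate projection $P_{\rm top}$ onto $m$ largest entries of $D$, whose mean $\bar d_{\rm top}$ exceeds the overall mean $\bar d$ by at least $c_3$;*
- *a function $\Phi(Y)=\Phi(0)-\langle G',Y\rangle+\frac12\langle A',Y^2\rangle$ with rational symmetric data, $\|G'\|,\|A'\|=O(1)$, $\Phi(0)=O(r)$, and $\Phi(D)\ge c_3r$.*

*For a negative instance, $\Phi\ge c_3r$ on all of $\mathcal F(D)$. For a positive instance, some $C\in\mathcal F(D)$ satisfies*

$$\Phi(C)\le-c_3r,\qquad \langle G',C-D\rangle=\langle P_{\rm top},C-D\rangle=0 .$$

It remains to turn the sign of $\Phi$ into the sign of the advantage. We take $G=P_{\rm top}+\beta I+\theta G'$ and $A=\alpha I+\theta A'$. The scalar $\beta$ puts the polar loss at the decision threshold, $\alpha$ makes the unit step descend, and a small $\theta$ brings the condition number below $\kappa$. Appendix B.2 gives the values.

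## 6 CONCLUSION

We asked whether the local analysis of a fixed-polar fiber can be extended to an efficient global test. For least-squares losses and bounded spectrum families, such a test exists at every constant margin when the curvature is isotropic or the limiting spectrum has at most two support points. In every other case, a test for sufficiently small constant margins would imply P = NP. The obstacle is present with exact derivatives, one fixed objective, and the ideal polar map, so better data or arithmetic would not remove it.

The result is a worst-case statement about the gradient and Hessian. It does not show that losses met in training are hard instances. The margin constant is small and has not been optimized, and spectra with unbounded normalized outliers are outside the theorem.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendices A and B give complete proofs from the two results stated in Section 4 and standard facts.

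## A PROOFS FOR THE CUT ENCODING

This appendix proves the statements of Section 4 in order. Implied constants are absolute, and an $O(\cdot)$ term in a matrix identity is measured in operator norm. We fix $\delta$, then $\epsilon$, then $t$, and finally take $N$ large. Since $\|\Gamma\|\le3$, we have $\|K\|=O(1)$.

### A.1 RIGIDITY AND THE COMMUTATOR GAP

*Proof of Lemma 2.* Put $\xi=\sqrt N+\sum_j\|[U_j,X]\|_F$. Let $\bar X$ be the average of $X$ under conjugation by the matrices $I_N\otimes\rho(g)$. It is a contraction, and (3) applied to this conjugation action gives $\|X-\bar X\|_F=O(\xi)$.

The action on the projective line is doubly transitive. Its commutant is therefore spanned by $I_q$ and the rank-one projection $P_{\mathbf 1}$ onto constant vectors. Hence

$$\bar X=X'\otimes(I_q-P_{\mathbf 1})+X''\otimes P_{\mathbf 1}$$

for $N\times N$ contractions $X',X''$. Since $\|X''-X'\|_F\le2\sqrt N$, we obtain $\|X-X'\otimes I_q\|_F=O(\xi)$. It follows that

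$$q\sum_{u\ne v}|X'_{uv}|^2\le\sum_{u\ne v}|X'_{uv}|^2\|z_u-z_v\|^2=\|[U_4,X'\otimes I_q]\|_F^2=O(\xi^2).$$

Take $x_u=X'_{uu}$. The left side is then $\|(X'-\operatorname{diag}(x))\otimes I_q\|_F^2$, and the triangle inequality finishes the proof. □

*Proof of Proposition 3.* For $X=X_1\oplus\dots\oplus X_8$,

$$4\chi(X)=\sum_{j=1}^4\Big(\|X_j-X_5\|_F^2+\|X_j-U_j^\top X_6U_j\|_F^2\Big)+\delta^2\|\Gamma X_6-X_5\Gamma\|_F^2. \tag{6}$$

For $\Xi=\operatorname{diag}(x)\otimes I_q$,

$$\|[\Gamma,\Xi]\|_F^2=2q\sum_{\text{edges }uv}(x_u-x_v)^2. \tag{7}$$

For (ii), let $x\in\{\pm1\}^N$ describe a cut of size at least $k$ with equal sides. Take $X_1=\dots=X_4=-\Xi$, $X_5=X_6=\Xi$, $X_7=I$, and $X_8=-I$. The matrix $\Xi$ is traceless and commutes with every $U_j$. Equations (6) and (7) give $4\chi(X)\ge32n+8\delta^2qk=4\tau_0$.

For (i), the parallelogram law shows that any $n\times n$ contractions $X_j,Z,Z'$ satisfy

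$$\|X_j-Z\|_F^2+\|X_j-Z'\|_F^2\le8n-\|X_j+Z\|_F^2-\|X_j+Z'\|_F^2\le8n-\tfrac12\|Z-Z'\|_F^2 .$$

The sum over $j$ in (6) is therefore at most $32n-\xi^2/2$, where

$$\xi^2=\sum_{j=1}^4\|X_5-U_j^\top X_6U_j\|_F^2 .$$

Since $U_1=I$, we have $\|X_5-X_6\|_F\le\xi$ and $\|[U_j,X_6]\|_F\le2\xi$. By Lemma 2, both $X_5$ and $X_6$ lie within Frobenius distance $O(\xi+\sqrt N)$ of one matrix $\Xi$ with $x\in[-1,1]^N$.

The right side of (7) is convex in $x$, so its maximum over the cube is attained at a cut. It is thus at most $8q(k-\gamma N)$. Both $\|\Gamma X_6-X_5\Gamma\|_F$ and $\|[\Gamma,\Xi]\|_F$ are $O(\sqrt n)$, so their squares differ by $O(\sqrt n(\xi+\sqrt N))$. Consequently,

$$4\chi(X)\le4\tau_0-8\delta^2\gamma n-\tfrac12\xi^2+O\big(\delta^2\sqrt n(\xi+\sqrt N)\big)\le4\tau_0-8\delta^2\gamma n+O\big(\delta^4n+\delta^2n/\sqrt q\big),$$

where the second step maximizes over $\xi$. For a small constant $\delta$ and large $N\le q$, the error is at most $4\delta^2\gamma n$. This proves (i) with $c_0=\delta^2\gamma/8$. □

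### A.2 THE CONVEX OBJECTIVE

*Proof of Proposition 4.* Let $\sigma_a$ be the value of $S$ on block $a$. For a reflection $X$, put

$$Z=[S,X],\qquad K_X=\tfrac12(K-XKX)=\tfrac12[K,X]X .$$

Then $\|Z\|_F^2=2\operatorname{tr}S^2-2\operatorname{tr}(SXSX)$ and $\|K_X\|_F^2=2\chi(X)$. The matrix $K_X$ is the orthogonal projection of $K$ onto the matrices that anticommute with $X$, and $Z$ is such a matrix. Hence

$$h(X)=\epsilon\langle K,Z\rangle-\tfrac12\|Z\|_F^2=\epsilon^2\chi(X)-\tfrac12\|Z-\epsilon K_X\|_F^2. \tag{8}$$

*Negative instances.* The function $h$ is convex, because $\operatorname{tr}(SXSX)=\|TXT\|_F^2$. Every contraction is a convex combination of reflections, so the maximum of $h$ over contractions is attained at a reflection $X$.

At this maximizer $h(X)\ge h(I)=0$, so (8) gives $\|Z\|_F\le2\epsilon\|K\|_F=O(\epsilon\sqrt m)$. Let $X^\circ$ be the block-diagonal part of $X$, which is a contraction. Since $Z_{ab}=(\sigma_a-\sigma_b)X_{ab}$, we have $\|X-X^\circ\|_F=O(\epsilon\sqrt m)$. Thus $\chi(X)\le\chi(X^\circ)+O(\epsilon m)$. Equation (8) and Proposition 3 yield

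$$\max h\le\epsilon^2(\tau_0-c_0m)+O(\epsilon^3m). \tag{9}$$

*Positive instances.* Take $X$ from Proposition 3(ii). Then $K_X$ is real and skew-symmetric, with zero diagonal blocks. Define $\Theta_{ab}=(K_X)_{ab}/(\sigma_a-\sigma_b)$ for $a\ne b$, and $\Theta_{aa}=0$. This matrix is symmetric, with $\|\Theta\|=O(1)$ and $[S,\Theta]=K_X$. It anticommutes with $X$, because $X$ is block diagonal and anticommutes with $K_X$. Therefore $(X+\epsilon\Theta)^2=I+\epsilon^2\Theta^2$, and

$$X(0)=(X+\epsilon\Theta)(I+\epsilon^2\Theta^2)^{-1/2}=X+\epsilon\Theta+O(\epsilon^2)$$

is a real reflection. Its trace is an integer that depends continuously on $\epsilon$, so it is zero. Substituting $[S,X(0)]=\epsilon K_X+O(\epsilon^2)$ into the first expression in (8) gives

$$h(X(0))=\epsilon^2\chi(X)+O(\epsilon^3m).$$

Since $\Theta$ vanishes in block rows and columns 7 and 8, the matrix $X(0)$ has $I\oplus(-I)$ as a direct summand there. Split those two blocks into $n$ coordinate planes, each with one coordinate from either block. In one plane at a time, move through

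$$\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix},\qquad 0\le\vartheta\le\pi .$$

This defines a path $X(s)$ of traceless reflections. At any time at most one plane is nondiagonal, and $K$ vanishes on these blocks. By (8), $h$ stays within $(\sigma_7-\sigma_8)^2<1$ of its starting value. Hence

$$h(X(s))\ge\epsilon^2\tau_0-O(\epsilon^3m)-1. \tag{10}$$

The first six blocks of $X$ are traceless, so at the two ends of the path

$$\langle S^{-1},X(s)\rangle=\pm(\sigma_7^{-1}-\sigma_8^{-1})n+O(\epsilon m),$$

with the plus sign at $s=0$. Set

$$\tau_1=\epsilon^2(\tau_0-c_0m/2),\qquad c_1=\epsilon^2c_0/4,\qquad b_0=(\sigma_7^{-1}-\sigma_8^{-1})/16 .$$

For small $\epsilon$ and large $N$, the proposition follows from (9), (10), and the endpoint values. □

### A.3 TWO PROJECTIONS AND THE COROLLARY

*Proof of Proposition 5.* The norm bounds follow from (5) and $S\succeq I$. The matrix $[S,K]$ is symmetric with zero diagonal, so

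$$f(\Pi_1^0,\Pi_2^0)=4tm-\tfrac12t^2\operatorname{tr}S^2\le\tau-c_2m .$$

Expanding (4) shows that every Hermitian $Q$ satisfies

$$\|TQT\|_F^2+\langle E,Q\rangle=\tfrac14h(2Q-I). \tag{11}$$

*Negative instances.* Write an arbitrary pair in $m\times m$ blocks as

$$\Pi_1=\begin{pmatrix}Q&Y_1^*\\Y_1&\ast\end{pmatrix},\qquad \Pi_2=\begin{pmatrix}M_1&Y_2^*\\Y_2&I-M_2\end{pmatrix}.$$

Here $0\preceq Q\preceq I$, $M_2\succeq0$, and $\|Y_1\|\le1$. By (5),

$$f-4tm=t^2\langle E,Q\rangle+2t\langle T,Y_1\rangle-\langle S^{-1},M_1\rangle-4t\operatorname{tr}M_2. \tag{12}$$

The upper-left block of $\Pi_2^2=\Pi_2$ gives $M_1\succeq Y_2^*Y_2$. The lower-left block of $\Pi_2\Pi_1=0$ gives $Y_1=-Y_2Q+M_2Y_1$. Also $\langle T,M_2Y_1\rangle\le2\operatorname{tr}M_2$, since $\|T\|\le2$. Substituting these facts and completing the square,

$$f-4tm\le t^2\langle E,Q\rangle-2t\langle TQT,Y_2T^{-1}\rangle-\|Y_2T^{-1}\|_F^2\le t^2\big(\langle E,Q\rangle+\|TQT\|_F^2\big).$$

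The matrix $2Q-I$ is a contraction. Equation (11) and Proposition 4(i) give $f\le\tau-2c_2m$.

*Positive instances.* Let $Q=(I+X(s))/2$, which is a projection of rank $m/2$, and let $J=TQS$. Define

$$\Omega=\exp\left[t\begin{pmatrix}0&-J^\top\\J&0\end{pmatrix}\right],\qquad \Pi_1(s)=\Omega(Q\oplus0)\Omega^\top,\qquad \Pi_2(s)=\Omega(0\oplus I)\Omega^\top .$$

This is a continuous path of real pairs with the required ranks. The upper-left block of $\Pi_1(s)$ is $Q+O(t^2)$, and

$$Y_1=tJQ+O(t^3),\qquad M_1=t^2J^\top J+O(t^4),\qquad M_2=O(t^2).$$

Both $\langle T,JQ\rangle$ and $\langle S^{-1},J^\top J\rangle$ equal $\operatorname{tr}(SQSQ)=\|TQT\|_F^2$. Equations (11) and (12) therefore give, for small $t$,

$$f=4tm+\tfrac14t^2h(X(s))+O(t^3m)\ge\tau+c_2m .$$

Finally, $\Omega=I+O(t)$. Thus $\Pi_2(s)=\Pi_2^0+O(t)$ and

$$\langle B_2,\Pi_1(s)-\Pi_1^0\rangle=-\langle S^{-1},Q-Q_0\rangle+O(tm)=-\tfrac12\langle S^{-1},X(s)\rangle+O(tm).$$

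Proposition 4(ii) supplies the endpoint bounds. □

*Proof of Corollary 6.* Part (a) is Proposition 5 with a fixed $t$ and $r=2m$.

For (b), take $r=m$. The fiber consists of the matrices $C=\frac45I+\frac35X$, where $X$ is a real traceless reflection. Choose

$$B=2I+S,\qquad A=2I-S,\qquad G=\tfrac3{10}\epsilon[S,K]-\tfrac45S^2 .$$

These satisfy the stated bounds because $\epsilon$ is small. We have $\operatorname{tr}(BCAC)=4m-\operatorname{tr}(SCSC)$. Expanding $C$ shows that the objective is an explicit constant minus $\frac9{50}h(X)$, so Proposition 4 gives the gap. □

## B PROOFS FOR THE EMBEDDING AND THE DICHOTOMY

We now transfer the gap to the prescribed fiber and then to the advantage. We use Fan's principle: over projections $\Pi$ of rank $j$, the maximum and minimum of $\langle Y,\Pi\rangle$ are the sums of the $j$ largest and the $j$ smallest eigenvalues of the symmetric matrix $Y$.

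### B.1 PROOF OF THE EMBEDDING

*Proof of Proposition 7.* Let $[0,d_{\max}]$ contain all spectra in the family, and fix support points $y_1<y_2<y_3$ of $\mu$. We will choose three positive rational constants in order: a small $t$, a large $\Lambda$, and a small $w\le t$. Unless stated otherwise, implied constants in this proof depend only on $d_{\max}$ and the $y_j$.

*Selecting three clusters.* Take $w$ below one tenth of the smallest gap between the $y_j$, and choose rational $x_j$ with $|x_j-y_j|\le w/2$. The three windows $(x_j-w,x_j+w)$ are disjoint and have positive $\mu$-measure. By weak convergence, there is $\nu>0$ such that each contains at least $\nu r$ entries of $D_r$ for all large $r$. Set $r=\lceil2/\nu\rceil m$, so that each window contains at least $2m$ entries.

Reserve $m$ largest entries for $P_{\rm top}$. They are at least $x_3-w$, while at least $2m$ other entries are at most $x_1+w$. Hence

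$$r(\bar d_{\rm top}-\bar d)=\sum_{i\text{ not reserved}}(\bar d_{\rm top}-d_i)\ge2m(x_3-x_1-2w). \tag{13}$$

From the unreserved entries, select $m/2$, $m$, and $m/2$ in the first, second, and third windows. Call these $2m$ coordinates *active* and all others *padding*. With $\Pi_3^0=I-\Pi_1^0-\Pi_2^0$, order the entries so that

$$D=D_{\rm act}\oplus D_{\rm pad},\qquad \Big\|D_{\rm act}-\sum_{j=1}^3x_j\Pi_j^0\Big\|\le w .$$

Let $\iota$ be the $r\times2m$ inclusion of the active coordinates, and write $Y_{\rm act}=\iota^\top Y\iota$.

*A quadratic penalty.* Put $\zeta(x)=(x-x_1)(x-x_2)(x-x_3)$ and $\psi=\zeta^2$. Choose a rational constant $\omega\ge1+\frac12\max_{[0,d_{\max}]}|\psi''|$. For each padding index $i$, define

$$\phi_i(x)=\omega(x-d_i)^2-\psi(d_i)-\psi'(d_i)(x-d_i).$$

Taylor's theorem gives $\phi_i(x)+\psi(x)\ge(x-d_i)^2$ on $[0,d_{\max}]$, and both sides vanish at $d_i$. Set

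$$\Psi(Y)=\operatorname{tr}\psi(D)+\sum_{i\text{ padding}}\phi_i(Y)_{ii}.$$

This function involves only $Y$ and $Y^2$. On the fiber, however, its constant term equals $\operatorname{tr}\psi(C)$. Every $C\in\mathcal F(D)$ therefore satisfies

$$\Psi(C)=\sum_{i\text{ active}}\psi(C)_{ii}+\sum_{i\text{ padding}}(\phi_i+\psi)(C)_{ii}\ge\|\zeta(C)\iota\|_F^2+\sum_{i\text{ padding}}\|(C-d_iI)e_i\|^2. \tag{14}$$

Let $\lambda_1,\lambda_2$ be the quadratic Lagrange polynomials with $\lambda_j(x_i)=\mathbf 1_{i=j}$ for $i=1,2,3$. Extend $f$ to arbitrary matrices by (5), and define

$$\Phi(Y)=\Lambda\Psi(Y)+\tau-f\big(\lambda_1(Y)_{\rm act},\lambda_2(Y)_{\rm act}\big). \tag{15}$$

This has the required form. Each of $G'$ and $A'$ is the direct sum of an active block and a diagonal padding block. Once $\Lambda$ is fixed, their norms are bounded and $\Phi(0)=O(r)$. The active block of $G'$ does not depend on $\Lambda$:

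$$G'_{\rm act}=\lambda_1'(0)B_1+\lambda_2'(0)B_2,\qquad \lambda_2'(0)=\frac{x_1+x_3}{(x_2-x_1)(x_3-x_2)} . \tag{16}$$

Since $y_3>y_1\ge0$, the number $\lambda_2'(0)$ is bounded below by a positive constant.

*Negative instances.* Let $C\in\mathcal F(D)$ and $\xi=\sqrt{\Psi(C)}$. The last sum in (14) bounds the off-diagonal block of $C$, so $\|C\iota-\iota C_{\rm act}\|_F\le\xi$. The identity

$$C^j\iota-\iota C_{\rm act}^j=\sum_{i=0}^{j-1}C^i(C\iota-\iota C_{\rm act})C_{\rm act}^{j-1-i}$$

then gives $\|u(C)\iota-\iota\,u(C_{\rm act})\|_F=O(\xi)$ for each polynomial $u\in\{\zeta,\lambda_1,\lambda_2\}$. Together with (14), this yields $\|\zeta(C_{\rm act})\|_F=O(\xi)$.

Assign each eigenvalue $x$ of $C_{\rm act}$ to a nearest $x_i$, and let $\Pi_1,\Pi_2,\Pi_3$ be the resulting spectral projections. The other two factors of $\zeta(x)$ are bounded away from zero. Therefore

$$|\lambda_j(x)-\mathbf 1_{i=j}|=O(|x-x_i|)=O(|\zeta(x)|).$$

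Summing squares over the eigenvalues gives $\|\lambda_j(C_{\rm act})-\Pi_j\|_F=O(\xi)$, and hence $\|\lambda_j(C)_{\rm act}-\Pi_j\|_F=O(\xi)$. Proposition 5(i) applies whatever the ranks of these projections are. Since $\|B_j\|_F\le\sqrt{2m}$,

$$\Phi(C)\ge\Lambda\xi^2+c_2m-O(\xi\sqrt m)\ge c_2m-O(m/\Lambda). \tag{17}$$

*The baseline and positive instances.* For $R\in O(2m)$, put $C_R=RD_{\rm act}R^\top\oplus D_{\rm pad}$. The equality in (14) gives $\Psi(C_R)=\operatorname{tr}\psi(D_{\rm act})=O(w^2m)$. Also $\lambda_j(D_{\rm act})=\Pi_j^0+O(w)$. Thus

$$\Phi(C_R)=\tau-f(R\Pi_1^0R^\top,R\Pi_2^0R^\top)+O\big((\Lambda w^2+w)m\big). \tag{18}$$

The reserved coordinates belong to the padding, so $\langle P_{\rm top},C_R-D\rangle=0$.

The map $R\mapsto(R\Pi_1^0R^\top,R\Pi_2^0R^\top)$ is a fiber bundle over the real pairs of ranks $(m/2,m)$. For a positive instance, the path in Proposition 5(ii) therefore lifts to a continuous path $R(s)$. The active block of $C_{R(s)}-D$ is

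$$(x_1-x_3)(\Pi_1(s)-\Pi_1^0)+(x_2-x_3)(\Pi_2(s)-\Pi_2^0)+O(w).$$

Using (16), $\|B_1\|=O(t)$, $\|\Pi_2(s)-\Pi_2^0\|=O(t)$, and $w\le t$, we obtain

$$\langle G',C_{R(s)}-D\rangle=\lambda_2'(0)(x_1-x_3)\,\langle B_2,\Pi_1(s)-\Pi_1^0\rangle+O(tm). \tag{19}$$

*Choosing the constants.* First choose $t$ small enough that Proposition 5 applies and (19) has opposite signs at $s=0$ and $s=1$. This fixes $c_2$. Next choose $\Lambda$ so that the error in (17) is at most $c_2m/2$. Then choose $w$ so that the error in (18) is at most $c_2m/2$.

Equation (18) with $R=I$ gives $\Phi(D)\ge c_2m/2$. For a negative instance, (17) gives the same bound on the whole fiber. For a positive instance, (18) gives $\Phi(C_{R(s)})\le-c_2m/2$ for every $s$, and (19) vanishes at some $s$ by continuity. Since $m/r$ is a positive constant, these bounds and (13) prove the proposition. Every matrix in the instance is obtained by polynomially many rational operations on numbers of polynomial length. □

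### B.2 FROM THE GAP TO A PREFERENCE REVERSAL

*Proof of Theorem 1(a).* Take the data of Proposition 7. Implied constants now depend only on the family. The normalization $\operatorname{tr}D^2=r$ gives

$$1-\bar d=\frac{\|D-I\|_F^2}{2r}.$$

This is bounded below by a positive constant for large $r$, because $\mu$ is not the point mass at one. For a small rational constant $\theta>0$, define

$$\alpha=\frac{m(\bar d_{\rm top}-\bar d)}{r(1-\bar d)},\qquad \beta=\frac{m(\bar d_{\rm top}-1)+\theta\Phi(I)}{r(1-\bar d)},$$

$$G=P_{\rm top}+\beta I+\theta G',\qquad A=\alpha I+\theta A',\qquad C_0=D .$$

The number $\alpha$ lies between two positive constants, and $\beta=O(1)$. For small $\theta$, we therefore have $A\succ0$ and $\operatorname{cond}(A)\le\kappa$.

Every $C\in\mathcal F(D)$ has $\operatorname{tr}C=r\bar d$ and $\operatorname{tr}C^2=r$. By the choice of $\beta$,

$$\mathcal A(C)=\langle P_{\rm top},I-C\rangle+\beta r(1-\bar d)+\theta\big(\Phi(C)-\Phi(I)\big)=\langle P_{\rm top},D-C\rangle+\theta\Phi(C). \tag{20}$$

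In particular, $\mathcal A(C_0)\ge\theta c_3r$. Fan's principle gives $\langle P_{\rm top},D-C\rangle\ge0$ on the fiber. A negative instance thus has $\mathcal A\ge\theta c_3r$ everywhere on it. For a positive instance, the comparator from Proposition 7 has $\mathcal A(C)\le-\theta c_3r$ and $\langle G,C-C_0\rangle=0$.

It remains to check descent. We have $\operatorname{tr}G=m+\beta r+O(\theta r)=\alpha r+O(\theta r)$. Hence

$$\ell(I)=-\tfrac12\alpha r+O(\theta r),\qquad \ell(C_0)=\ell(I)+\theta\Phi(D)\le-\tfrac14\alpha r$$

for small $\theta$.

Finally, divide $G$ and $A$ by one constant so that both norms are at most one. This preserves the condition number and equal alignment, and it divides all loss changes by that constant. For some fixed $c>0$, the resulting instance satisfies (2). Positive cut instances map to Yes instances, and negative cut instances map to No instances. □

### B.3 THE TRACTABLE CASES

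*Proof of Theorem 1(b).* If $\kappa=1$, then $A$ is a multiple of the identity and $\langle A,C^2\rangle$ is constant on the fiber. Equal alignments then give equal advantages, so there are no Yes instances.

Suppose that $\mu$ has at most two support points, and fix a small $w>0$. Choose rational $x_1<x_2$ in $[0,\sup_r\|D_r\|+1]$ so that each support point is within $w/2$ of one of them. Round every entry of $D_r$ to the nearer $x_j$, obtaining $\widetilde D$. Boundedness and weak convergence give $\|D_r-\widetilde D\|_F\le w\sqrt r$ for large $r$. Uniformly in $R$,

$$|\ell(RD_rR^\top)-\ell(R\widetilde DR^\top)|=O(wr).$$

The rotations of $\widetilde D$ are the matrices $x_1I+(x_2-x_1)\Pi$, where $\Pi$ is a projection of known rank. On these matrices,

$$\ell=\ell(x_1I)+\Big\langle\tfrac12(x_2^2-x_1^2)A-(x_2-x_1)G,\ \Pi\Big\rangle .$$

By Fan's principle, the minimum is a sum of eigenvalues of a rational symmetric matrix, and it can be approximated in polynomial time. For small $w$, this estimates $\min_{\mathcal F(D_r)}\mathcal A$ within $cr/2$. The true minimum is at most $-cr$ for a Yes instance and at least $cr$ for a No instance, so the sign of the estimate decides the problem. The finitely many remaining dimensions are handled by fixed finite nets of the fibers. □
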